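# Saddle points can attract open sets under sampled gradient flow approximations for nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grushkovskaya and Zuyev steer a driftless system of nonholonomy degree two along a gradient flow by a sampled oscillating feedback with gain $\gamma$ and period $\varepsilon$. We study the set of initial states, in a compact sublevel set of a smooth Morse potential, from which this feedback misses the local minima. The systems are smooth, time-invariant and underactuated, and their input fields form a frame together with a fixed set of Lie brackets. For the gradient flow itself, this set has measure zero. For every such system and every $\beta>0$, we construct a potential for which it contains an open set of volume at least $(\gamma\varepsilon)^\beta$, for all small $\gamma\varepsilon$ and all initial times. Conversely, for each fixed potential the volume decays at least as some positive power of $\gamma\varepsilon$. It is $O(\gamma\varepsilon)$ in the absence of saddle connections, and an example attains this order. An explicit change of the control amplitudes makes the volume zero.

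## 1 Introduction

We study the driftless system

$$\dot x=\sum_{k=1}^m u_kf_k(x),\qquad x\in D\subseteq\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n,\tag{1}$$

where $D$ is a domain and the fields $f_k$ and their first Lie brackets span $\mathbb R^n$. Grushkovskaya and Zuyev [1] give an explicit $\varepsilon$-periodic feedback under which the sampled solutions of (1) follow the gradient system

$$\dot x=-\gamma\nabla P(x).\tag{2}$$

The choice of $P$ encodes the control goal. In obstacle avoidance, the topology of the free space generally forces $P$ to have saddle points [2]. They are harmless for (2), because a nondegenerate saddle attracts only a null set.

Theorem 1 of [1] asserts that, for small $\varepsilon$, the value of $P$ along a sampled solution tends to a local minimum value unless the solution starts at a critical point that is not a minimum. Even for (2), the stable manifolds of the saddles have to be excluded. One would therefore expect the assertion to hold for almost all initial states. We show that this also fails, and we determine what can be guaranteed instead.

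Put $h=\gamma\varepsilon$. Under Assumptions 1 and 2 below, on a compact sublevel set of $P$ and for small $h$, the results are as follows.

- For **every** system and every $\beta>0$, some Morse potential has saddles that attract an open set of volume at least $h^\beta$, whatever the initial time.
- For each fixed potential, the volume attracted to saddles is $O(h^\beta)$ for some $\beta>0$. Without saddle connections one may take $\beta=1$, and this exponent cannot be raised in general.
- With a different factorization of the bracket coefficients into amplitudes, the attracted set has measure zero.

Section 2 reviews earlier work, and Section 3 states the theorems. Section 4 treats the Brockett integrator and a unicycle passing a circular obstacle. Section 5 concludes. The theorems are proved in Appendices A–D.

### 1.1 Notations

$|\cdot|$ – the Euclidean norm or the induced matrix norm;

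$B_r(x)$ – the open ball of radius $r$ about $x$;

$\operatorname{vol}$ – the Lebesgue measure;

$\mathbf e_i$ – the $i$-th coordinate vector;

$f_v=\sum_kv_kf_k$ for $v\in\mathbb R^m$, where $v$ is held constant whenever $f_v$ is differentiated in $x$;

$[f,g]=Dg\,f-Df\,g$ – the Lie bracket;

$C$ – a positive constant, independent of $h$ and the initial time, which may change from line to line.

## 2 Related work

Sampled trigonometric feedback was used in [3] to stabilize second degree nonholonomic systems. It was combined with navigation functions in [4, 5]. Convergence of $P$ to a critical value goes back to [4], and the stronger claim about local minima appears in [1]. Later extensions and experiments [6, 7] also build the amplitudes from roots of the individual bracket coefficients. They concern the stabilization of a point, where no saddles occur. For a single integrator driven by extremum seeking on a navigation function, practical convergence from almost all initial states is shown in [8]. We know of no earlier estimate of the set attracted to saddles by the feedback of [1].

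Gradient descent with a small step avoids strict saddles from almost all initial points [9]. The proof combines the stable manifold theorem with invertibility of the iteration, and we reuse it for Theorem 3. Positive-measure attraction can occur at exceptional step sizes that make the iteration degenerate [10]. Our examples work for all small steps, and the iteration has a hyperbolic derivative at the saddle. Chains of saddles are used in [11] to slow gradient descent down. We use a chain of two to enlarge a basin.

Scaling oscillating inputs by powers of a norm, as in Theorem 3, is a familiar device in homogeneous stabilization [12, 13]. What we add is its effect on saddle avoidance.

## 3 Convergence to saddle points for second degree nonholonomic systems

### 3.1 Definitions and assumptions

**Assumption 1.** The fields $f_k$ are $C^\infty$, and there is a set $S$ of $n-m\ge1$ index pairs $e=(i,j)$ such that the matrix

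$$\mathcal F(x)=\big(f_1(x),\dots,f_m(x),([f_i,f_j](x))_{(i,j)\in S}\big)$$

is invertible for all $x\in D$.

This is the rank condition of [1] with all input fields included in the frame.

**Assumption 2.** The function $P\in C^\infty(D)$ has only nondegenerate critical points, and $\{P\le c\}$ is compact for each $c<\sup_DP$.

A *sublevel set* will mean one of these compact sets. A *saddle* is a critical point that is not a local minimum. Its *index* is the number of negative eigenvalues of the Hessian. A *saddle connection* is a nonconstant trajectory of (2) that tends to saddles in both time directions.

Write $a=-\mathcal F^{-1}\nabla P=(\bar a,(a_e)_{e\in S})$ with $\bar a\in\mathbb R^m$, and fix pairwise distinct positive integers $\kappa_e$. The controls are

$$u(x,t)=\gamma\bar a(x)+\sum_{e=(i,j)\in S}2\sqrt{\frac{\pi\kappa_e\gamma}{\varepsilon}}\Big(p_e(x)\cos\frac{2\pi\kappa_et}{\varepsilon}\,\mathbf e_i+q_e(x)\sin\frac{2\pi\kappa_et}{\varepsilon}\,\mathbf e_j\Big),\tag{3}$$

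where $p_eq_e=a_e$. The feedback of [1] is the choice

$$p_e=\operatorname{sign}(a_e)\sqrt{|a_e|},\qquad q_e=\sqrt{|a_e|}.\tag{4}$$

We will compare it with

$$p_e=a_e/\sqrt{|a|},\qquad q_e=\sqrt{|a|},\tag{5}$$

where $p_e=0$ if $a=0$.

**Definition 1** ([1]). Let $t_l=t_0+l\varepsilon$. A *$\pi_\varepsilon$-solution* is a continuous function that satisfies (1) with the control $u(x(t_l),t)$ on each interval $[t_l,t_{l+1})$.

All solutions of the closed loop are understood in this sense. The map $T:x(t_l)\mapsto x(t_{l+1})$ does not depend on $l$. It depends on $\gamma,\varepsilon,t_0$ only through

$$h=\gamma\varepsilon,\qquad\varphi=2\pi t_0/\varepsilon\pmod{2\pi}.$$

The following lemma records the descent argument of [1, 4] in the form that we need.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $K$ be a sublevel set, and use (4) or (5). For all small $h$, all $\varphi$ and all $x\in K$,*

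$$T(x)=x-h\nabla P(x)+R(x),\qquad|R(x)|\le C\big(h|\nabla P(x)|\big)^{3/2},\tag{6}$$

*and $P(T(x))\le P(x)-\frac h2|\nabla P(x)|^2$. Every solution starting in $K$ stays in $D$ and converges to a critical point. Each local minimum in $K$ attracts a neighborhood in $K$ that is independent of $h$ and $\varphi$.*

See Appendix A for the proof.

**Definition 2.** The *exceptional set* $\mathcal E_{h,\varphi}(K)$ consists of the initial states in $K$ whose solutions converge to a saddle.

Since $T$ is continuous, Lemma 1 shows that this set is compact.

### 3.2 Lower bound

Our main result applies to all systems and frequencies described above.

**Theorem 1.** *Let system (1) satisfy Assumption 1, and fix the integers $\kappa_e$ and a number $\beta>0$. There exist a potential $P$ satisfying Assumption 2, a sublevel set $K$, and $h_0>0$ with the following property. For all $h\in(0,h_0]$ and all $\varphi$, the feedback (3), (4) drives an open subset of $K$ of volume at least $h^\beta$ to a saddle of index one. In particular,*

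$$\operatorname{vol}\mathcal E_{h,\varphi}(K)\ge h^\beta.$$

The proof occupies Appendix B. The potential does not depend on $\gamma$, $\varepsilon$ or $t_0$, and the case $t_0=0$ is included.

*Remark 1.* By (6), $T$ is differentiable at a saddle $\hat x$, with the hyperbolic derivative $I-h\nabla^2P(\hat x)$. The attraction is therefore invisible to linearization. It arises near a gradient line that system (1) can follow exactly. At distance $s$ from the saddle and distance $hs^2$ from this line, the constant and oscillating parts of (3) have the same size. Their interaction is then as strong as the transverse gradient and can overcome it.

### 3.3 Upper bounds

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $K$ be a sublevel set, and use the feedback (3), (4).*

*I) There exist $C,\beta>0$ such that $\operatorname{vol}\mathcal E_{h,\varphi}(K)\le Ch^\beta$ for all small $h$ and all $\varphi$.*

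*II) If $K$ contains no saddle connection, this holds with $\beta=1$.*

The proof is given in Appendix C. By Theorem 1, no exponent in I) serves all potentials, even for one fixed system. Section 4.1 shows that the exponent in II) is optimal.

### 3.4 Almost everywhere convergence and obstacle avoidance

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $K$ be a sublevel set, and use the feedback (3), (5). For all small $h$ and all $\varphi$, the set $\mathcal E_{h,\varphi}(K)$ lies in a countable union of $C^1$ submanifolds of dimension at most $n-1$. In particular, it has measure zero.*

This is proved in Appendix D. Together with Lemma 1, it gives the following solution of the obstacle avoidance problem.

**Corollary 1.** *In the setting of Theorem 3, let $D$ be the open free space and let $x^*$ be the only local minimum of $P$. For all small $h$ and all $\varphi$, every solution starting in $K$ is collision-free, and almost every initial state in $K$ is steered to $x^*$.*

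*Remark 2.* Some exceptional set is unavoidable. If the interior of $K$ is connected and contains two local minima, their basins are open and disjoint, so $\mathcal E_{h,\varphi}(K)$ separates that interior.

## 4 Examples

In both examples $S=\{(1,2)\}$, $\kappa_{12}=1$, and the amplitudes are (4). We fix a phase with $\sin\varphi\ne0$, which means that $t_0$ is not a multiple of $\varepsilon/2$. A superscript $+$ denotes the value after one period.

### 4.1 The Brockett integrator

Let $f_1=(1,0,-x_2/2)^\top$, $f_2=(0,1,x_1/2)^\top$, and

$$P=\tfrac12(x_1^2+x_2^2)+\tfrac14(x_3^2-1)^2,\qquad K=\{P\le1\}.$$

The origin is the only saddle, so there are no saddle connections. Here $\bar a=-(x_1,x_2)^\top$ and $a_{12}=x_3-x_3^3$. The endpoint is quadratic in the control, so formula (7) of Appendix A holds with $\rho=0$. It gives $x_{1,2}^+=(1-h)x_{1,2}$ and

$$x_3^+=x_3+ha_{12}+h^{3/2}\sqrt{|a_{12}|/\pi}\,\big(x_1\cos\varphi+x_2\sin\varphi\operatorname{sign}a_{12}\big).$$

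Put $b=|\sin\varphi|/8$ and $\delta=b^2/9$. Consider the subset of $K$ defined by

$$x_2\sin\varphi<0,\qquad|x_2|<\tfrac12,\qquad2|x_1|<|x_2\sin\varphi|,\qquad|x_3|\le\delta hx_2^2.$$

The first three conditions are preserved by $T$. For $w=x_3/(hx_2^2)$ we obtain

$$(1-h)^2|w^+|=\big|(1+h\chi)|w|-hk\sqrt{|w|}\big|,$$

where $\chi=1-x_3^2\in[\frac14,1]$ and $k\in[b,1]$. The function $(1+h)r-hb\sqrt r$ is convex on $[0,\delta]$, so the expression inside the outer modulus lies in $[-h\sqrt\delta,(1-2h)\delta]$. Hence $|w^+|\le\delta$ for small $h$.

The set is therefore invariant and is attracted to the origin. Its volume is a positive constant times $h$. By Theorem 2, $\operatorname{vol}\mathcal E_{h,\varphi}(K)$ has exact order $h$.

Along these solutions $P\to1/4$, while the only local minimum value is $0$. Thus the conclusion of [1, Theorem 1] fails on a set with nonempty interior.

### 4.2 Obstacle avoidance for the unicycle

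Let $f_1=(\cos x_3,\sin x_3,0)^\top$ and $f_2=(0,0,1)^\top$.

**Proposition 1.** *Let $P=U(x_1,x_2)+x_3^2/2$, where $U$ is smooth near a critical point $\hat y$. Suppose that $H=\nabla^2U(\hat y)$ has $H_{22}<0$ and an eigenvalue $\lambda_+>2$. If $\sin\varphi\neq0$, then the saddle $(\hat y,0)$ attracts a nonempty open set for all small $h$.*

*Proof.* We apply Lemma 3 of Appendix A with $\varphi_0=\varphi$ and $\Gamma(s)=(\hat y,\pm s)$. Formula (9) gives $d=0$ and, for one of the two signs,

$$G(\xi)=-k\operatorname{sign}(\xi_2)\sqrt{|\xi_2|}\,\mathbf e_2,\qquad k=|\sin\varphi|/\sqrt\pi.$$

In the variables $w_1$ and $\xi_2=-(Hw)_2$, the equation $\dot w=\Phi(H,w)$ reads

$$\dot w_1=\Big(2-\frac{\det H}{H_{22}}\Big)w_1+\frac{H_{12}}{H_{22}}\xi_2,\qquad\dot\xi_2=kH_{22}\operatorname{sign}(\xi_2)\sqrt{|\xi_2|}+O(|w_1|+|\xi_2|).$$

The other eigenvalue satisfies $\lambda_-\le H_{22}<0$, so $\det H/H_{22}\ge\lambda_+>2$. Consequently the box $|w_1|\le A\delta$, $|\xi_2|\le\delta$ is a trapping region if $A$ is chosen large and then $\delta$ small. Lemma 3 II) completes the proof. ∎

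The hypotheses are stable under smooth $C^2$-small changes of $U$. They hold for Khatib's potential [14], which is one of those proposed in [1, Section 3.5].

To see this, take a disc obstacle $|y|\le r_o$, a target position $y^*=-\ell v$ with $|v|=1$ and $\ell>r_o$, and target heading zero. After division by 2, which only rescales $\gamma$, the potential near the obstacle has

$$U(y)=\tfrac12|y-y^*|^2+\tfrac12F(|y|^2),\qquad F(t)=k_0\Big(\frac1{t-r_o^2}-\frac1{d_0}\Big)^2,\quad0<t-r_o^2<d_0.$$

As $-F'$ runs from $+\infty$ to $0$, there is an $r$ with $-F'(r^2)=1+\ell/r$. Then $\hat y=rv$ is a critical point. Differentiation gives $F''(t)\ge3|F'(t)|/(t-r_o^2)$, so

$$\lambda_-=1+F'=-\ell/r,\qquad\lambda_+=1+F'+2r^2F''>6.$$

If $\vartheta$ is the angle between $v$ and the $x_1$-axis, then $H_{22}<0$ exactly when $\tan^2\vartheta<|\lambda_-|/\lambda_+$. Thus, for every choice of $k_0,d_0,r_o,\ell$, there is an open range of target directions for which an open set of initial states comes to rest behind the obstacle.

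## 5 Conclusion

The feedback of [1] does not inherit almost everywhere convergence from the gradient flow. Under Assumptions 1 and 2, the volume of its exceptional set in a sublevel set decays as a power of $\gamma\varepsilon$ or faster. For every system, the power can be made arbitrarily small by the choice of potential. The amplitudes (5) remove the defect while keeping the frequencies and the estimate (6). The examples do not affect the stabilization and tracking theorems of [1], whose potentials have no saddles.

The potentials in Theorem 1 are specially constructed. We make no claim about generic potentials or about solutions without sampling. We also leave open whether the potential of Section 4.2 traps an open set when $\sin\varphi=0$.

## Appendix A. Auxiliary results

The first lemma is a second order Chen–Fliess expansion, as used in [1], with the dependence on the phase made explicit.

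**Lemma 2.** *Let $x$ range over a compact subset of $D$, and let $z=(h\bar a,\sqrt h\,p,\sqrt h\,q)$, evaluated at $x$, be small. Then the solution moves by $O(|z|)$ during one period, and $T(x)=x-h\nabla P(x)+R(x)$ with*

$$R=\frac{h^2}2Df_{\bar a}\,f_{\bar a}+h^{3/2}\sum_{e=(i,j)}\frac{\big[f_{\bar a},\,p_e\sin(\kappa_e\varphi)f_i-q_e\cos(\kappa_e\varphi)f_j\big]}{\sqrt{\pi\kappa_e}}+\rho(x,z,\varphi).\tag{7}$$

*The coefficients $\bar a,p_e,q_e$ are frozen in the derivatives. The function $\rho$ is smooth, does not depend on $P$, and satisfies*

$$|\rho|+|\partial_x\rho|\le C|z|^3,\qquad|\partial_z\rho|\le C|z|^2.$$

*The same holds in any smooth chart, with $\nabla P$ transformed as a vector field.*

*Proof.* Rescale one period to $\tau\in[0,1]$. The control becomes $v+\Omega'(\tau)$, where $v=h\bar a$ and

$$\Omega(\tau)=\sum_{e=(i,j)}\sqrt{\frac h{\pi\kappa_e}}\Big(p_e\sin\big(\kappa_e(2\pi\tau+\varphi)\big)\mathbf e_i-q_e\cos\big(\kappa_e(2\pi\tau+\varphi)\big)\mathbf e_j\Big).$$

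The control is linear in $z$, so the endpoint is smooth in $(x,z,\varphi)$. Put $V(\tau)=v\tau+\Omega(\tau)-\Omega(0)$. The second order Taylor polynomial of the endpoint in $z$ is

$$x+f_v+\int_0^1Df_{V'}f_V\,d\tau=x+f_v+\tfrac12Df_vf_v+\tfrac12\int_0^1[f_V,f_{V'}]\,d\tau.$$

Since $\Omega$ is periodic with zero mean and the $\kappa_e$ are distinct, the last term equals

$$[f_v,f_{\Omega(0)}]+\tfrac12\int_0^1[f_\Omega,f_{\Omega'}]\,d\tau=[f_v,f_{\Omega(0)}]+h\sum_{e=(i,j)}p_eq_e[f_i,f_j].$$

Now use $p_eq_e=a_e$ and $\mathcal Fa=-\nabla P$, and let $\rho$ be the Taylor remainder. ∎

*Proof of Lemma 1.* For both choices of amplitudes, $|z|\le C\sqrt{h|\nabla P|}$ on $K$. Thus (7) gives (6), and Taylor's formula gives the descent inequality. It follows that $T(K)\subseteq K$ and that $\nabla P\to0$ along each orbit. The displacements during a period then tend to zero. As $K$ contains finitely many critical points, the solution converges to one of them.

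For a local minimum $x^*$, choose a small $r$ such that $\overline{B_r(x^*)}$ contains no other critical point. Choose $r'<r/2$ such that the maximum of $P$ on $\overline{B_{r'}(x^*)}$ is below its minimum on $\{r/2\le|x-x^*|\le r\}$. An orbit with steps $O(h)$ and nonincreasing $P$ cannot cross this shell from $B_{r'}(x^*)$. It therefore converges to $x^*$. ∎

We next describe $T$ near a gradient line that system (1) can follow. Let $\Gamma$ be a smooth unit-speed curve, defined near $s=0$, with $\Gamma'(s)=f_{c(s)}(\Gamma(s))$. Let the columns of $N(0)$ be an orthonormal basis of $\Gamma'(0)^\perp$, and solve $N'=-\Gamma'\Gamma''^\top N$. The columns of $N(s)$ remain an orthonormal basis of $\Gamma'(s)^\perp$.

The formula $x=\Gamma(s)+N(s)y$ defines a chart near $\Gamma(0)$. In this chart the metric is $g\,ds^2+|dy|^2$, where $g=(1-\Gamma''^\top Ny)^2=1+O(|y|)$. Hence

$$\nabla P=(g^{-1}\partial_sP,\ \partial_yP),\qquad\mathcal F^{-1}(s,y)\,\partial_s=(c(s),0)+O(|y|).\tag{8}$$

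Put $\Pi=N(0)^\top$. The row of $\mathcal F^{-1}(\Gamma(0))$ with index $e\in S$ annihilates $\Gamma'(0)$, so it equals $\omega_e^\top\Pi$ for some $\omega_e\in\mathbb R^{n-1}$. For a fixed phase $\varphi_0$, with all fields evaluated at $\Gamma(0)$, define

$$\begin{aligned}
G(\xi)&=-\sum_{e=(i,j)}\sqrt{\frac{|\omega_e^\top\xi|}{\pi\kappa_e}}\;\Pi\big[f_{c(0)},\ \operatorname{sign}(\omega_e^\top\xi)\sin(\kappa_e\varphi_0)f_i-\cos(\kappa_e\varphi_0)f_j\big],\\
d&=-\tfrac12\Pi f_{c'(0)},\qquad\Phi(H,w)=2w-Hw+G(-Hw)+d.
\end{aligned}\tag{9}$$

The map $G$ is continuous, and $|G(\xi)|\le C\sqrt{|\xi|}$.

A *trapping region* for $\Phi(H,\cdot)$ is a compact set $\mathcal W$ with nonempty interior, defined by finitely many smooth inequalities $V_k\le0$, such that $\nabla V_k^\top\Phi<0$ on $\mathcal W\cap\{V_k=0\}$.

**Lemma 3.** *Fix $\Gamma$, $\varphi_0$, $M>0$ and a smooth function $P_3(y)=O(|y|^3)$, and use the amplitudes (4). Suppose that, for $0<s<s_1$ and $|y|<r_1$,*

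$$P=\tfrac12s^2+\tfrac12y^\top H(s)y+P_3(y),$$

*where $H$ is smooth and symmetric, $|H|+s|H'|\le M$, and $Mhs_1^2<r_1$. Write $y=hs^2w$.*

*I) If $|w|\le M$ and $s,h$ are small, then*

$$s^+=s\big(1-h+O(h^2)\big),\qquad w^+=w+h\Big(\Phi(H(s),w)+O\big(\sqrt{s+h}+|\varphi-\varphi_0|\big)\Big).\tag{10}$$

*The constants and smallness thresholds do not depend on $s_1,r_1$, and they depend on $H$ only through $M$.*

*II) Let $H$ be constant, and let $\mathcal W\subset\{|w|\le M\}$ be a trapping region. There is $\delta>0$, independent of $s_1,r_1$, such that the solution converges to $\Gamma(0)$ whenever $w\in\mathcal W$, $0<s<s_1$, and $s,h,|\varphi-\varphi_0|\le\delta$.*

*Proof.* Put $\xi=-H(s)w$. By (8), the $s$-component of $\nabla P$ is $s+O(hs^3)$, and its $y$-component is $hs^2(-\xi+O(h))$. The second formula in (8) then gives

$$\bar a=-s\big(c(0)+O(s+h)\big),\qquad a_e=hs^2\big(\omega_e^\top\xi+O(s+h)\big).$$

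Thus $|z|=O(hs)$, $\rho=O(h^3s^3)$ and $R=O(h^2s^2)$. This proves the formula for $s^+$.

In the chart, $f_{c(s)}(s,0)=\partial_s$. Differentiating in $s$ gives $Df_{c(0)}f_{c(0)}=-f_{c'(0)}$ at the origin. The amplitudes (4) are $\frac12$-Hölder functions of $a_e$, so (7) yields

$$y^+=y+h^2s^2\Big(\xi+d+G(\xi)+O\big(\sqrt{s+h}+|\varphi-\varphi_0|\big)\Big).$$

Division by $h(s^+)^2$ proves I).

For II), note that $\nabla V_k^\top\Phi$ is bounded above by a negative constant near $\mathcal W\cap\{V_k=0\}$. There (10) gives $V_k(w^+)\le V_k(w)$ for small $\delta$. On the rest of $\mathcal W$, the function $V_k$ is bounded above by a negative constant and the step is $O(h)$. So $w^+\in\mathcal W$. By induction, $s$ decreases geometrically and $w$ stays bounded. The motion during each period is $O(hs)$, which proves convergence. ∎

## Appendix B. Proof of Theorem 1

We construct two saddles joined by a short curve $\Gamma$. The upper saddle compresses a large set of initial states onto a thin neighborhood of $\Gamma$, and the lower saddle traps them. In Steps 1–4 we fix a point $x^\circ\in D$ and a phase $\varphi_0$.

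**Step 1.** *We find a curve $\Gamma$ with $\Gamma(0)=x^\circ$ and a nonsingular symmetric matrix $H_*$ of index one such that $\Phi(H_*,\cdot)$ has a trapping region with an interior point $w_*$ satisfying $d^\top w_*>0$.*

Fix $e=(i,j)\in S$. Take $c(0)$ proportional to $\mathbf e_j$ if $\sin(\kappa_e\varphi_0)\ne0$, and to $\mathbf e_i$ otherwise. Normalize it by $|f_{c(0)}(x^\circ)|=1$, and fix $N(0)$. These data determine $G$.

Where all $\omega_{e'}^\top\xi$ are positive, we have

$$G(\xi)=\sum_{e'\in S}b_{e'}\sqrt{\omega_{e'}^\top\xi}$$

with constant vectors $b_{e'}$. By our choice, $b_e$ is a nonzero multiple of $\Pi[f_i,f_j]$. Since $\omega_e^\top\Pi[f_i,f_j]=1$, we can choose the sign of $c(0)$ so that $\omega_e^\top b_e<0$.

The vectors $\omega_{e'}$ are linearly independent. Let $\mathcal V$ be their span and $\operatorname{pr}$ the orthogonal projection onto it. Then $G=G\circ\operatorname{pr}$, and $\mathcal V^\perp=\Pi\operatorname{span}\{f_k(x^\circ)\}$ has dimension $m-1\ge1$.

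Choose $\xi_0\in\mathcal V$ with $\sqrt{\omega_e^\top\xi_0}=-\omega_e^\top b_e/4$ and with all other $\omega_{e'}^\top\xi_0$ large and positive. Put

$$J=I+DG(\xi_0),\qquad J_0=I-2\frac{b_e\omega_e^\top}{\omega_e^\top b_e},\qquad H_0=3\Big(I-2\frac{\omega_e\omega_e^\top}{|\omega_e|^2}\Big).$$

Both $J_0$ and $H_0/3$ act as the identity on $\omega_e^\perp$ and as $-1$ on the quotient by this hyperplane. Hence all eigenvalues of $J_0H_0$ equal $3$. As the other numbers $\omega_{e'}^\top\xi_0$ grow, $J\to J_0$. We can therefore fix $\xi_0$ so that $2I-JH_0$ is Hurwitz.

The matrix $H_0$ preserves $\mathcal V$ and equals $3I$ on $\mathcal V^\perp$. Take a unit vector $\eta\in\mathcal V^\perp$ and a large number $\ell$, and put

$$v=-\tfrac12\operatorname{pr}\big(\xi_0+G(\xi_0)\big),\qquad\zeta=\xi_0+H_0v\in\mathcal V,$$

$$w_*=v+\ell\eta,\qquad H_*=H_0-\ell^{-1}(\zeta\eta^\top+\eta\zeta^\top).$$

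Then $H_*w_*=-\xi_0+(3\ell-\ell^{-1}\zeta^\top v)\eta$. So $G$ and $DG$ take the same values at $-H_*w_*$ as at $\xi_0$. By the choice of $v$, the vector

$$d:=H_*w_*-2w_*-G(\xi_0)$$

lies in $\mathcal V^\perp$.

Choose $c_1\in\mathbb R^m$ with $\Pi f_{c_1}(x^\circ)=-2d$, and solve

$$\Gamma'=\frac{f_{c(0)+sc_1}(\Gamma)}{|f_{c(0)+sc_1}(\Gamma)|},\qquad\Gamma(0)=x^\circ.$$

For this curve, $c'(0)-c_1$ is a multiple of $c(0)$. Thus the vector $d$ in (9) is the one just defined, and

$$\Phi(H_*,w_*)=0,\qquad\partial_w\Phi(H_*,w_*)=2I-JH_*.$$

For large $\ell$, this derivative is Hurwitz and $H_*$ is nonsingular of index one. Also $d^\top w_*>0$, because both vectors equal $\ell\eta+O(1)$. Fix such an $\ell$. A small Lyapunov ellipsoid $\mathcal W$ centered at $w_*$ is a trapping region.

**Step 2.** *We define the potential near $\Gamma$ and show that a set of volume at least $h^\beta$ enters a region where $w$ is bounded.*

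Put $\alpha=\min\{\beta/2,1/4\}$ and $\nu=\alpha/8$. Choose a smooth function $\bar\sigma$ with $0<\bar\sigma\le1$ on $(0,1)$ and

$$\bar\sigma(\theta)=\theta\ \text{ for }\theta\le\tfrac23,\qquad\bar\sigma(\theta)=\nu(1-\theta)\ \text{ for }\theta\ge\tfrac34.$$

For small $L,r_0>0$, put $\sigma(s)=L\bar\sigma(s/L)$ and

$$P(s,y)=\int_0^s\sigma(s')\,ds'+\tfrac12y^\top H(s)y,\qquad-2L\le s\le3L,\quad|y|\le2r_0.\tag{11}$$

We set $H(s)=I$ for $s\ge L/2$. The rest of $H$ is chosen in Step 4.

Consider the open set

$$\mathcal U_h=\{h^\alpha<L-s<2h^\alpha,\ |y|<r_0\}.$$

For fixed $L,r_0$, its volume has order $h^\alpha$. It therefore exceeds $h^\beta$ for small $h$.

Let $L/2\le s\le L-h^\alpha$ and $|y|\le r_0$. By (8), $|\bar a|\le C(L+|y|)$ and $|a_e|\le C|y|$. For small $h$, (7) and Young's inequality give

$$|R|\le C\big(h^2L^2+h^{3/2}L|y|^{1/2}+h^{3/2}|y|\big)\le\tfrac h2|y|+C_1h^2L^2.$$

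Here $C_1\ge1$ depends only on the system, the frequencies and the chart. We also have $|R|\le Ch^{3/2}$ and $h\sigma\ge\nu h^{1+\alpha}$. If $r_0$ and then $h$ are small, it follows that

$$|y^+|\le(1-\tfrac h2)|y|+C_1h^2L^2,\qquad s-2h\sigma\le s^+\le s-\tfrac h2\sigma.$$

An orbit from $\mathcal U_h$ thus keeps $|y|\le r_0$ and reaches $s\le L/2$ at some first index $l_0$. While $s\ge3L/4$, the quantity $L-s$ grows by a factor of at most $1+2\nu h$ per step. Hence $2h^\alpha e^{2\nu l_0h}\ge L/4$, and

$$e^{-l_0h/2}\le(8/L)^{1/(4\nu)}h^2.$$

For small $h$, we conclude that

$$|y_{l_0}|\le r_0e^{-l_0h/2}+2C_1hL^2\le3C_1hL^2.$$

Since $s_{l_0}=\frac L2(1+O(h))\ge L/3$, this gives

$$|w_{l_0}|\le M_0:=27C_1.\tag{12}$$

The number $M_0$ does not depend on $L$, $r_0$ or the part of $H$ still to be chosen.

**Step 3.** *We construct a smooth symmetric matrix function $\hat H$ on $[0,t_*]$, equal to $I$ near $0$ and to $H_*$ near $t_*$, such that every solution of*

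$$\dot w=\Phi(\hat H(t),w),\qquad|w(0)|\le M_0,\tag{13}$$

*ends in the interior of $\mathcal W$.*

Solutions of (13) need not be unique, and the estimates below apply to all of them. We first use three constant matrices depending on a large parameter $k$.

1. Apply $\hat H=kI$ for time $1$. The bound $|G(\xi)|\le C\sqrt{|\xi|}$ gives $\frac d{dt}|w|\le-\frac k2|w|+C$ almost everywhere, with $C$ independent of $k$. The endpoint is $o(1)$ as $k\to\infty$.

2. Apply $\hat H=0$ for time $\frac12\ln3$. The equation is $\dot w=2w+d$, and the endpoint is $d+o(1)$.

3. Since $d^\top w_*>0$, the matrix
$$A=I-\frac{dd^\top}{|d|^2}+\frac{w_*w_*^\top}{d^\top w_*}$$
is positive definite and satisfies $Ad=w_*$. Apply $\hat H=-k\log A$ for time $1/k$. In the time variable $kt$, the equation is $w'=(\log A)w+O(k^{-1/2})(1+|w|)$. The endpoint is $w_*+o(1)$.

Fix $k$ so large that all endpoints lie in the interior of $\mathcal W$.

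We now use the following compactness property. Suppose that uniformly bounded matrix functions $H_j$ converge almost everywhere to $\hat H$, and that

$$\dot w_j=\Phi(H_j(t),w_j)+e_j(t),\qquad|w_j(0)|\le M_0,\qquad\sup|e_j|\to0.$$

Since $\Phi$ has at most linear growth in $w$, the $w_j$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and dominated convergence, a subsequence converges uniformly to a solution of (13). Therefore $w_j(t_*)$ lies in the interior of $\mathcal W$ for all large $j$.

In particular, we may modify $\hat H$ boundedly on sufficiently short intervals to make it smooth, with the required values near the endpoints.

**Step 4.** *We show that all solutions from $\mathcal U_h$ converge to $x^\circ$ when $\varphi$ is close to $\varphi_0$.*

Extend $\hat H$ by $I$ to the left and by $H_*$ to the right. Set

$$H(s)=\hat H\big(\ln(L/(2s))\big)\ \text{ for }s>0,\qquad H(s)=H_*\ \text{ for }s\le0.$$

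Then $|H|+s|H'|$ is bounded for $s>0$, independently of $L$. Potential (11) has the form required by Lemma 3 for $s<2L/3$.

Count steps from $l_0$, and put $\tau_l=\ln(L/(2s_l))$. As long as $w_l$ is bounded and $lh\le t_*+1$, formula (10) gives $\tau_l=lh+O(h)$ and

$$w_{l+1}=w_l+h\Big(\Phi(\hat H(\tau_l),w_l)+O\big(\sqrt{L+h}+|\varphi-\varphi_0|\big)\Big).$$

If the error term is at most $1$, then (12) and the discrete Gronwall inequality bound $w_l$ by a constant independent of $L$ and $h$. Choose $M$ in Lemma 3 above this constant. By induction, the recursion is then valid on the whole interval when $L$, $h$ and $|\varphi-\varphi_0|$ are small.

By uniform continuity of $\Phi$ on bounded sets, the polygon through the points $(lh,w_l)$ solves (13) up to an error that tends to zero with these three quantities. The compactness property of Step 3 shows that $w_l\in\mathcal W$ at the first index with $\tau_l>t_*$. From then on $H=H_*$, and Lemma 3 II) gives convergence to $x^\circ$.

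We have obtained a number $\delta>0$ with the following property. For every $L\le\delta$, every sufficiently small $r_0$, and all $h$ below a threshold depending on $L$ and $r_0$, the set $\mathcal U_h$ is attracted to $x^\circ$ for all $|\varphi-\varphi_0|<\delta$. The Hessian at $x^\circ$ is $\operatorname{diag}(1,H_*)$, which has index one.

**Step 5.** *We assemble one potential that works for all phases.*

Assign distinct points $x^\circ(\varphi_0)\in D$ to distinct phases, and carry out Steps 1–4 for each phase. Finitely many of the resulting intervals $|\varphi-\varphi_0|<\delta$ cover the circle. For these, choose $L$ and $r_0$ so small that the tubes in (11) are disjoint.

On the support of $H'$, the function $\sigma$ has a positive lower bound. After decreasing $r_0$, we have $\partial_sP>0$ there. Elsewhere $H$ is locally constant, so $\partial_sP=\sigma$ vanishes only at $s=0$ and $s=L$. Each tube therefore contains exactly two critical points, $(0,0)$ and $(L,0)$, and both are nondegenerate.

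By a partition of unity, extend $P$ from the tubes to a smooth function on $D$ for which all sets $\{P\le c\}$ are compact. Morse functions are dense in the strong $C^\infty$ topology [15, Chapter 6], so we can choose a Morse function $\tilde P$ close to $P$.

Let $\chi$ be a smooth cutoff, supported in the tubes and equal to $1$ near the smaller tubes $\{-L\le s\le2L,\ |y|\le r_0\}$. The compact transition region contains no critical points of $P$. If $\tilde P$ is close enough, $\chi P+(1-\chi)\tilde P$ therefore satisfies Assumption 2. It generates the same controls along all the orbits constructed above.

Take for $K$ a sublevel set containing the tubes, and for $h_0$ the least of the finitely many thresholds. ∎

## Appendix C. Proof of Theorem 2

**Step 1.** *We collect estimates for the gradient flow.*

We may assume that $K$ contains a saddle. Let $\Psi_t$ be the flow of $-\nabla P$. Let $\Lambda\ge1$ bound both $|\nabla^2P|$ and the Lipschitz constant of $\nabla P$ on $K$. By (6) and the discrete Gronwall inequality,

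$$|T^l(x)-\Psi_{lh}(x)|\le C_2\sqrt h\,e^{\Lambda lh},\qquad x\in K.\tag{14}$$

Let $\mu>0$ be the least modulus of a Hessian eigenvalue at a saddle in $K$. Choose $r$ so that the closed balls of radius $2r$ about the critical points of $K$ lie in $D$ and are disjoint. For minima, we require that their intersections with $K$ lie in the neighborhoods of Lemma 1. For saddles, we require that the Hessian differ from its central value by at most $\mu/2$.

At a saddle $\hat x$, split vectors as $v=v_u+v_s$ along the unstable and stable subspaces of the flow. Write

$$Q(v)=|v_u|^2-|v_s|^2=v^\top\Sigma v,$$

where $\Sigma$ is a symmetric orthogonal matrix. For $x,x'\in B_{2r}(\hat x)$ and $v=x-x'$,

$$-2v^\top\Sigma\big(\nabla P(x)-\nabla P(x')\big)\ge\mu|v|^2.\tag{15}$$

Let $\mathcal A_{\hat x}(t)$ be the set of points whose gradient trajectories stay in $B_r(\hat x)$ during $[0,t]$. For the difference of two such trajectories, (15) gives $\dot Q\ge\mu Q$. So each slice of $\mathcal A_{\hat x}(t)$ parallel to the unstable subspace has diameter at most $2re^{-\mu t/2}$. By Fubini's theorem,

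$$\operatorname{vol}\mathcal A_{\hat x}(t)\le Ce^{-\mu t/2}.\tag{16}$$

**Step 2.** *We prove I).*

Suppose that a gradient trajectory in $K$ is outside all the balls of radius $r$ at some moment of a unit time interval. By compactness, $P$ then drops by at least a fixed positive amount on this interval. Hence there is an integer $n_0$ such that this happens on at most $n_0$ of the intervals $[j,j+1]$, $j=0,1,\dots$

Choose an integer $A$ with $\mu(A-1)/2\ge n\Lambda+1$. Let $k$ be the largest integer with $C_2\sqrt h\exp(\Lambda A^{n_0+1}k)\le r$. For small $h$ we have $k\ge1$ and

$$e^{-k}\le Ch^\beta,\qquad\beta=(2\Lambda A^{n_0+1})^{-1}.$$

Every gradient trajectory in $K$ spends at least one of the intervals $[A^ik,A^{i+1}k]$, $0\le i\le n_0$, in a single ball of radius $r$. If it starts at $x\in\mathcal E_{h,\varphi}(K)$, the center of this ball cannot be a minimum, by (14) and Lemma 1. Thus

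$$\Psi_{A^ik}(x)\in\mathcal A_{\hat x}\big((A-1)A^ik\big)$$

for some $i$ and some saddle $\hat x$. The map $\Psi_t$ is injective, and its Jacobian on $K$ is at least $e^{-n\Lambda t}$. With (16), this gives

$$\operatorname{vol}\mathcal E_{h,\varphi}(K)\le C\sum_{i=0}^{n_0}e^{(n\Lambda-\mu(A-1)/2)A^ik}\le Ce^{-k}\le Ch^\beta.$$

**Step 3.** *In the absence of saddle connections, we show that exceptional orbits stay near one saddle after $O(1/h)$ steps.*

Let $\mathcal Z\subset K$ be the set of points whose gradient trajectories tend to saddles. It is compact and forward invariant. The set $\bigcap_{t\ge0}\Psi_t(\mathcal Z)$ consists of complete trajectories in $\mathcal Z$, which tend to saddles in both directions. By hypothesis, it contains only the saddles. So there is a time $\tau$ such that

$$\mathcal O=\{x\in K:\Psi_\tau(x)\in B_r(\hat x)\text{ for some saddle }\hat x\}$$

is a relatively open neighborhood of $\mathcal Z$.

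Every gradient trajectory from the compact set $K\setminus\mathcal O$ tends to a minimum. By (14), Lemma 1 and a finite covering, $\mathcal E_{h,\varphi}(K)\subset\mathcal O$ for small $h$.

Put $l_1=\lceil\tau/h\rceil$. By (14), $T^{l_1}$ maps the exceptional set into the balls $B_{2r}(\hat x)$ about the saddles. The exceptional set is forward invariant, so the same holds for all later iterates. Since the steps are $O(h)$, each orbit remains in one ball.

**Step 4.** *We prove II) by a covering argument at scale $h$.*

The amplitudes (4) are $\frac12$-Hölder on $K$. Formula (7) and the bounds on $\rho$ imply

$$|R(x)-R(x')|\le Ch^{3/2}|x-x'|^{1/2},\qquad x,x'\in K.$$

Fix $M$ so large that the right-hand side is at most $h\mu|x-x'|/8$ whenever $|x-x'|\ge Mh$. For such a pair, put $v=x-x'$ and $v^+=T(x)-T(x')$. Then

$$|v^+|\ge\big(1-(\Lambda+\mu)h\big)|v|.\tag{17}$$

If both points lie in $B_{2r}(\hat x)$, then (15) also gives $Q(v^+)\ge Q(v)+h\mu|v|^2/2$ for small $h$.

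Let $\mathcal Y$ be the set of points of $K$ whose orbits never leave $B_{2r}(\hat x)$. If two of them had $Q(v)\ge(Mh)^2$, then $Q$ would grow geometrically along their orbits, which is impossible. So all differences of points of $\mathcal Y$ satisfy

$$|v_u|^2\le|v_s|^2+(Mh)^2.$$

The stable subspace has dimension at most $n-1$. Consequently, an $Mh$-separated subset of $\mathcal Y$ has $O(h^{1-n})$ points.

Put $M'=Me^{2(\Lambda+\mu)(\tau+1)}$. By (17), $T^{l_1}$ maps points at distance at least $M'h$ to points at distance at least $Mh$. By Step 3, a maximal $M'h$-separated subset of $\mathcal E_{h,\varphi}(K)$ has $O(h^{1-n})$ points. The balls of radius $M'h$ about them cover the exceptional set, so its volume is $O(h)$. ∎

## Appendix D. Proof of Theorem 3

For the amplitudes (5), the argument $z$ in Lemma 2 equals $Z(ha(x))$, where

$$Z(b)=\big(\bar b,\ (b_e|b|^{-1/2})_{e\in S},\ (|b|^{1/2})_{e\in S}\big).$$

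For $0<|b|\le1$, this map is smooth and satisfies $|Z|\le C|b|^{1/2}$ and $|DZ|\le C|b|^{-1/2}$.

Thus $R(x)=\tilde R(x,ha(x))$, where $\tilde R(x,b)$ is smooth for $b\ne0$. The first two terms of (7) are positively homogeneous in $b$ of degrees $2$ and $3/2$. Together with the bounds on $\rho$, this gives

$$|\tilde R|+|\partial_x\tilde R|\le C|b|^{3/2},\qquad|\partial_b\tilde R|\le C|b|^{1/2}.$$

So $\tilde R$ is $C^1$ also at $b=0$. It follows that $T$ is $C^1$, with

$$DT(x)=I-h\nabla^2P(x)+O\big(h^{3/2}|\nabla P(x)|^{1/2}\big)$$

uniformly in $\varphi$ and on compact sets.

Choose $c'<\sup P$ with $K\subset D'=\{P<c'\}$. For small $h$, the map $T:D'\to D'$ is a local $C^1$ diffeomorphism. Each saddle $\hat x\in K$ is a hyperbolic fixed point whose stable subspace has dimension at most $n-1$.

We use the stable manifold theorem for $C^1$ local diffeomorphisms [16]: the points whose forward orbits remain in a sufficiently small neighborhood of a hyperbolic fixed point lie on a $C^1$ submanifold $W^s_{\rm loc}$ whose dimension is that of the stable subspace. Every orbit converging to $\hat x$ eventually enters $W^s_{\rm loc}(\hat x)$. Therefore

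$$\mathcal E_{h,\varphi}(K)\subset\bigcup_{\hat x}\bigcup_{l\ge0}T^{-l}\big(W^s_{\rm loc}(\hat x)\big).$$

Each set on the right is a $C^1$ submanifold of dimension at most $n-1$. ∎
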